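# Distribution-Free Learning with Maximum Likelihood Association Classifiers Is Governed by Decision Tree Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-$k$ association classifiers model each of two classes by a log-linear distribution containing all interactions among at most $k$ binary features. They are known to recognize exactly the concepts separable by polynomials of degree $k$. We ask which concepts they learn by maximum likelihood, when the data are noise-free but the frequencies of the instances are arbitrary. For Bayesian classifiers, whose class prior is also estimated, we show that the answer is given by decision tree depth, up to a polynomial. A concept of depth at most $k$ is learned exactly from every noise-free data set that covers the instance space. Conversely, if the training error is at most $1/4$ on every such data set, then the concept has depth $O(k^6)$, whatever the number of features. The constant $1/4$ can be replaced by any number below $1/(e+1)$, and by none above it. For concepts with a sufficiently large multiple of $k^2$ irrelevant features, it can be replaced by any number below $1$. We also characterize exactly the concepts that are always learned without error, which answers a question of Jaeger (2003).

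## 1. Introduction

The naive Bayesian classifier is trained by fitting a distribution to each class. The usual remedy for its errors is to let these distributions contain interactions between features. Jaeger (2003) organized this remedy into the hierarchy of order-$k$ association classifiers, and proved that level $k$ recognizes precisely the concepts separable by polynomials of degree $k$. Varando, Bielza and Larrañaga (2015) obtained related results for Bayesian network classifiers.

Such theorems say that good parameters exist. They leave open whether maximum likelihood finds them. A learner does not choose how often each instance occurs in its data, so one would like to know:

> *(Q1)* Which concepts does maximum likelihood recover, at order $k$, from every noise-free data set that covers the instance space?

Exact recovery is a strong demand, since it fails as soon as one rare instance is mislabeled. The question that matters for learning is:

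> *(Q2)* For which concepts does maximum likelihood, at order $k$, achieve a small error on every such data set?

Earlier results concern the first level. Domingos and Pazzani (1997) showed that naive Bayes learns conjunctions and disjunctions from uniformly distributed data, but fails on some $m$-of-$n$ concepts. Roth (1999) and Zhang, Ling and Zhao (2000) pointed out that these findings depend on the sampling distribution. Jaeger (2003, theorem 3.1) stated a negative answer to *(Q1)* for a broad class of concepts at $k=1$, and conjectured that it extends to every $k$ below the number of features. Ng and Jordan (2002) compared the error of naive Bayes with that of its discriminative counterpart, and Long, Servedio and Simon (2007) constructed a particular problem that separates generative from discriminative learning. We know of no earlier characterization of the concepts in *(Q1)* or *(Q2)*.

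We show that the two questions have the same answer up to a polynomial change in $k$: the concepts with shallow decision trees. In particular, a Bayesian classifier of fixed order can guarantee even 75% accuracy only for concepts that depend on a bounded number of features. Choosing the parameters of the same model discriminatively gives zero error on every concept it can recognize.

The proof has two parts. The first is combinatorial: a polynomially separable concept that has no shallow decision tree contains a long conjunction or disjunction. The second is analytic: on $O(k^2)$ features, a small fraction of suitably placed examples can tie up all higher-order parameters, so that the order-$k$ fit behaves like a naive one. It then gives probability almost $1/e$ to an instance that does not occur in the data.

## 2. Definitions and Main Result

We write $\mathbb F^n=\{0,1\}^n$ for the instance space and $|\boldsymbol x|$ for the number of ones in $\boldsymbol x$. A *concept* is a set $A\subseteq\mathbb F^n$. Its instances have label $\oplus$, and those of its complement $\bar A$ have label $\ominus$. Throughout, both classes are assumed to be nonempty, and $k\ge1$.

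A concept is *order-$k$ separable* if some polynomial of degree at most $k$ is positive on $A$ and negative on $\bar A$. We write $\mathrm{depth}(A)$ for the least depth of a decision tree for $A$ that tests one feature at each node. A feature is *irrelevant* if changing it never changes the label.

**Definition 2.1** The *order-$k$ association model* consists of the strictly positive distributions $P$ on $\mathbb F^n$ for which $\log P$ is a polynomial of degree at most $k$. Its closure is denoted $\mathcal M_k$. Two distributions *match* if they give the same expectation to every polynomial of degree at most $k$.

Passing to the closure admits the zero probabilities that maximum likelihood may produce. We use the following standard fact (Barndorff-Nielsen, 1978; Lauritzen, 1996, chapter 4).

**Fact 2.2** Every distribution $\mu$ on $\mathbb F^n$ is matched by exactly one $\hat\mu\in\mathcal M_k$. This $\hat\mu$ is the unique maximizer of $\sum_{\boldsymbol x}\mu(\boldsymbol x)\log P(\boldsymbol x)$ over $P\in\mathcal M_k$.

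We call $\hat\mu$ the *fit* of $\mu$. By uniqueness and compactness, it depends continuously on $\mu$. Since the maximal log-likelihood is finite, $\hat\mu$ is positive wherever $\mu$ is. The fit of a point mass $\delta_{\boldsymbol x}$ is $\delta_{\boldsymbol x}$.

**Definition 2.3** A *weighting* of $A$ is a distribution $D=\pi_\oplus\mu_\oplus+\pi_\ominus\mu_\ominus$, where $\mu_\oplus$ and $\mu_\ominus$ are distributions on $A$ and $\bar A$, and $\pi_\oplus,\pi_\ominus>0$. The order-$k$ *Bayesian classifier learned from* $D$ labels $\boldsymbol x$ with $\oplus$ iff

$$\pi_\oplus\hat\mu_\oplus(\boldsymbol x)\ \ge\ \pi_\ominus\hat\mu_\ominus(\boldsymbol x).\tag{1}$$

The *classical* classifier omits the factors $\pi_\oplus,\pi_\ominus$.

Following Jaeger, a *description* of $A$ is a correctly labeled finite data set in which every instance occurs. We identify it with its relative frequencies, so descriptions are the rational weightings with full support. The *worst-case error* $\mathrm{err}_k(A)$ is the supremum, over all descriptions, of the fraction of the data misclassified by the order-$k$ Bayesian classifier learned from that description.

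Thus *(Q1)* asks when $\mathrm{err}_k(A)=0$, and *(Q2)* asks when $\mathrm{err}_k(A)$ is small.

**Theorem 2.4** For every $\epsilon>0$ there is a constant $C$ such that the following hold for all $n$, $k$ and all concepts $A\subset\mathbb F^n$.

(i) If $\mathrm{depth}(A)\le k$, then $\mathrm{err}_k(A)=0$.

(ii) If $\mathrm{depth}(A)\ge Ck^6$, then $\mathrm{err}_k(A)\ge\frac1{e+1}-\epsilon$.

(iii) If $\mathrm{depth}(A)\ge Ck^6$ and $A$ has at least $Ck^2$ irrelevant features, then $\mathrm{err}_k(A)\ge1-\epsilon$.

Parts (i) and (iii) also hold for the classical classifier.

The proof is completed in appendix A. Since $1/(e+1)>0.268$, we obtain:

**Corollary 2.5** There is an absolute constant $c>0$ such that, for every concept $A$, the least $k$ with $\mathrm{err}_k(A)\le1/4$ satisfies

$$c\cdot\mathrm{depth}(A)^{1/6}\ \le\ k\ \le\ \mathrm{depth}(A).$$

The same bounds hold for the least $k$ with $\mathrm{err}_k(A)=0$.

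**Example 2.6** Let $A=\{\boldsymbol 0\}$, which has depth $n$. Here $\hat\mu_\oplus=\delta_{\boldsymbol 0}$, so negative examples are never misclassified. The positive ones are misclassified iff $\pi_\oplus<\pi_\ominus\hat\mu_\ominus(\boldsymbol 0)$.

For $k=1$, the marginals $p_i=\mu_\ominus(X_i=1)$ sum to at least one. Hence $\hat\mu_\ominus(\boldsymbol 0)=\prod_i(1-p_i)\le1/e$, and $\mathrm{err}_1(A)\le1/(e+1)$ for every $n$. The constant in (ii) therefore cannot be increased.

There is also a polynomial $p$ of degree $O(\sqrt n)$ with $p(\boldsymbol 0)=1$ and $|p|\le1/2$ elsewhere (Nisan & Szegedy, 1994). If $k\ge2\deg p$, matching the expectation of $p^2$ gives $\hat\mu_\ominus(\boldsymbol 0)\le1/4$, and so $\mathrm{err}_k(A)\le1/5$. The exponent $6$ in (ii) therefore cannot be lowered below $2$.

## 3. Learning the Classifiers

We begin with two properties of the fit, and then answer *(Q1)* exactly. An instance is *strictly misclassified* if the side of (1) belonging to the wrong label is strictly larger, and likewise for the classical classifier. This notion is symmetric in the two labels.

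**Lemma 3.1** Suppose that the classifier learned from a weighting $D$ strictly misclassifies all instances in a set $E$. Then so does the classifier learned from any weighting sufficiently close to $D$. In particular, $E$ is misclassified for some description, and the worst-case error is at least $D(E)$.

**Proof:** Both sides of (1) are continuous in $D$, and descriptions are dense among weightings. □

Call a set *$k$-facial* if it is the zero set in $\mathbb F^n$ of a polynomial of degree at most $k$ that is nonnegative on $\mathbb F^n$. Let $T(\boldsymbol x)$ be the vector of all multilinear monomials of degree at most $k$, including the constant. The next lemma is well known (see Fienberg & Rinaldo, 2012).

**Lemma 3.2** The support of $\hat\mu$ is the smallest $k$-facial set containing the support of $\mu$.

**Proof:** If $q\ge0$ has degree at most $k$ and vanishes on the support of $\mu$, then $E_{\hat\mu}q=0$. So $q$ vanishes on the support of $\hat\mu$.

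For the other inclusion, $E_\mu T$ lies in the relative interior of a face of the polytope $\mathrm{conv}\,T(\mathbb F^n)$. The instances mapped into this face form a $k$-facial set containing the support of $\mu$. Some distribution $\mu'$ supported on exactly this set matches $\mu$. Then $\hat\mu=\hat\mu'$ is positive on the whole set. □

**Theorem 3.3** The order-$k$ Bayesian classifier learned from every description of $A$ recognizes $A$ iff both $A$ and $\bar A$ are $k$-facial. The classical classifier does so iff both are $k$-facial or one of them is a single instance.

**Proof:** If both classes are $k$-facial, then for a description the two fits have supports $A$ and $\bar A$. Both classifiers are then correct everywhere. If one class is $\{\boldsymbol x\}$, its fit is $\delta_{\boldsymbol x}$. The other fit is positive off $\boldsymbol x$ and less than one at $\boldsymbol x$, so the classical classifier is correct.

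Conversely, suppose that $\bar A$, say, is not $k$-facial. Let $\mu_\ominus$ be uniform on $\bar A$. By lemma 3.2, $\hat\mu_\ominus(\boldsymbol x)>0$ for some $\boldsymbol x\in A$. For small $\pi_\oplus$, the Bayesian classifier strictly misclassifies $\boldsymbol x$. If $A$ contains another instance $\boldsymbol x'$, the classical classifier does so for $\mu_\oplus=\delta_{\boldsymbol x'}$. Now apply lemma 3.1. □

If $\mathrm{depth}(A)\le k$, then the indicator functions of $A$ and $\bar A$ have degree at most $k$, so both sets are $k$-facial. This proves theorem 2.4(i).

**Example 3.4** Jaeger calls $A$ *general* in a feature if that feature takes both values in both classes. His conjecture is that, for $k<n$, every order-$k$ separable concept that is general in some feature has a description from which it is not learned.

Take a complete decision tree of depth $k\ge2$, with a different feature at each of its $n=2^k-1$ inner nodes and opposite labels at sibling leaves. Its concept is general in the root feature, yet it is learned from every description. So the conjecture fails as stated. For $k=1$, theorem 3.3 shows that his theorem 3.1 needs one exception, namely the concepts defined by a single literal. Theorem 2.4 shows that the intuition behind the conjecture is correct once shallow trees are set aside.

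The positive result does not depend on seeing every instance.

**Theorem 3.5** Let $A$ and $\bar A$ be $k$-facial, and put $d=\sum_{i\le k}\binom ni$. Learn the order-$k$ Bayesian classifier from $N$ independent, correctly labeled examples from any distribution, giving score zero to a class that does not occur. The probability that it misclassifies a further independent example is at most $2d/(N+1)$.

**Proof:** By lemma 3.2, the wrong class has score zero at the new instance $\boldsymbol x$. The support of the fit of the right class is the zero set of a linear function of $T$. Hence the right class has positive score whenever $T(\boldsymbol x)$ lies in the span of the vectors $T(\boldsymbol x_i)$ of its training examples. Among $N+1$ examples, at most $d$ in each class lie outside the span of the others of that class. The bound follows by exchangeability. □

The negative results also carry over to random samples. Parts (ii) and (iii) of theorem 2.4 are proved through strictly misclassified sets. By lemma 3.1 and the law of large numbers, these errors almost surely persist for all sufficiently large samples from the distributions constructed there.

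Theorem 3.3 shows that part (ii) cannot hold unchanged for the classical classifier. Nevertheless, the estimated prior is not the cause of the failure.

**Theorem 3.6** For every $\epsilon>0$ there is a constant $C$ with the following property. If $\mathrm{depth}(A)\ge Ck^6$ and each class has at least two instances, then there is a correctly labeled data set, not necessarily a description, on which the learned order-$k$ classical classifier has error at least $1/e-\epsilon$.

This is also proved in appendix A.

## 4. Logical and Geometric Characterizations

We now connect decision tree depth with a geometric property. For $B\subseteq\{1,\dots,n\}$, let $\boldsymbol x^B$ denote $\boldsymbol x$ with the features in $B$ flipped.

**Definition 4.1** An instance $\boldsymbol x$ is *isolated* by pairwise disjoint nonempty blocks $B_1,\dots,B_t$ if flipping any nonempty union of these blocks changes the label of $\boldsymbol x$. Let $\tau(A)$ be the largest $t$ for which some instance is isolated by $t$ blocks.

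Geometrically, the blocks span a $t$-dimensional cube in which one vertex differs in label from all others. Logically, substituting literals and constants for the features turns $A$ into a conjunction or disjunction of $t$ variables.

In general, $\tau(A)$ says little about depth: the parity concept has $\tau=1$ and depth $n$. For separable concepts the two are polynomially related.

**Theorem 4.2** If $A$ is order-$k$ separable, then

$$\tau(A)\ \le\ \mathrm{depth}(A)\ \le\ 6k^2\,\tau(A)^2.$$

The first step of the proof is an observation of Kothari, Kovacs-Deak, Wang and Yang (2026), which builds on Nisan and Szegedy (1994). Forming certificates from minimal blocks is due to Nisan (1991), and testing certificates in rounds is a standard construction (Beals et al., 2001). What we add is that $\tau(A)$ bounds both the size of the blocks and the number of rounds.

**Proof:** On an isolated instance, a decision tree must test a feature from every block. This gives the first inequality. For the second, let $h$ be a separating polynomial and write $\tau=\tau(A)$.

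*Step 1.* Let $Q$ be a subcube obtained by fixing some features, and let $\boldsymbol x$ maximize $|h|$ on $Q$. Call a set $B$ of free features *sensitive* if $\boldsymbol x^B$ and $\boldsymbol x$ have different labels. We claim that there are at most $2k^2$ pairwise disjoint sensitive sets.

Given such sets $B_1,\dots,B_m$, flip each independently with probability $p$. Let $g(p)$ be the expected value of $h/h(\boldsymbol x)$ at the resulting instance. Then $g$ is a polynomial of degree at most $k$, with $|g|\le1$ on $[0,1]$, and

$$g'(0)=\sum_{j=1}^m\Big(\frac{h(\boldsymbol x^{B_j})}{h(\boldsymbol x)}-1\Big)\le-m .$$

Markov's inequality for polynomials bounds the derivative of such a polynomial by $2k^2$ in absolute value on $[0,1]$. This proves the claim.

*Step 2.* If $B$ is an inclusion-minimal sensitive set, then $\boldsymbol x^B$ is isolated by the singletons of $B$. Hence $|B|\le\tau$. Let $U$ be the union of a maximal family of disjoint minimal sensitive sets, so that $|U|\le2k^2\tau$. Every instance of $Q$ that agrees with $\boldsymbol x$ on $U$ has the label of $\boldsymbol x$, since otherwise the family could be extended.

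*Step 3.* Build a tree in rounds. While the current subcube contains both labels, apply steps 1 and 2 to it and test all features in $U$.

Suppose that along some branch the subcube $Q'$ reached after $r$ rounds still contains both labels. Let $\boldsymbol x_j,U_j$ be the choices made in round $j$. The sets $U_j$ are disjoint. The answers in round $j$ differ from $\boldsymbol x_j$ on a set $O_j\subseteq U_j$, which is nonempty because otherwise the label would have been determined.

Choose a set $J$ of at least $r/2$ rounds whose instances $\boldsymbol x_j$ have the same label, and choose $\boldsymbol y\in Q'$ with the other label. Flip a nonempty union of the blocks $O_j$, $j\in J$, in $\boldsymbol y$, and let $j$ be the first round involved. The result lies in the subcube of round $j$ and agrees with $\boldsymbol x_j$ on $U_j$, so it has the label of $\boldsymbol x_j$. Thus these blocks isolate $\boldsymbol y$, and $r\le2\tau$.

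The tree therefore has at most $2\tau+1\le3\tau$ rounds, each with at most $2k^2\tau$ tests. □

Kothari et al. (2026) bound the depth polynomially in $k$ when $A$ and $\bar A$ are both zero sets of polynomials of degree $k$. Combined with theorem 3.3, their result would handle the case $\mathrm{err}_k(A)=0$. It requires exact zeros, however, and a classifier with positive error supplies none. Theorem 4.2 needs only separability and a bound on $\tau(A)$, and a small error implies both.

**Theorem 4.3** For every $\epsilon>0$ there is a constant $C_1$ with the following property. If $A$ is not order-$k$ separable, or if $\tau(A)\ge C_1k^2$, then $\mathrm{err}_k(A)\ge\frac1{e+1}-\epsilon$.

The proof is in appendix A.

**Example 4.4** Consider the $m$-of-$n$ concept $\{\boldsymbol x:|\boldsymbol x|\ge m\}$, where $1\le m\le n$. An instance with $m$ ones is isolated by these $m$ features. An instance with $m-1$ ones is isolated by the other $n-m+1$ features. Hence $\tau>n/2$.

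Each of these concepts is recognized by a naive Bayesian classifier. Yet each, including the pure conjunction and disjunction, needs order $\Omega(\sqrt n)$, and so $2^{\Omega(\sqrt n)}$ parameters, before maximum likelihood guarantees error $1/4$. By example 2.6, this order is tight for conjunctions and disjunctions.

## 5. Conclusions

The order needed to recognize a concept is the least degree of a separating polynomial. The order that a Bayesian association classifier needs to learn it by maximum likelihood, with error at most $1/4$ under every distribution, is polynomially equivalent to its decision tree depth. Tolerating this error saves at most a polynomial in the order, compared with demanding exact recovery. The success of low-order classifiers on concepts with many relevant features must therefore rest on properties of the data distribution.

Several questions remain. The best exponent in theorem 2.4(ii) lies between $2$ and $6$. We have shown the constant $1/(e+1)$ to be optimal only through the case $k=1$, and a larger constant might hold at higher orders. Finally, our results concern the full order-$k$ model, and do not cover submodels whose interactions are selected from the data.

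## A. Proof of Main Theorem

Suppose that instances have few ones, placed at random among many features, and that the mean number of ones is $\lambda$. Under the naive fit, the number of ones is then nearly Poisson, so $\boldsymbol 0$ has probability about $e^{-\lambda}$, whatever its frequency in the data. The first lemma forces the same behavior on the order-$k$ fit.

The placement of nodes at multiples of squares is borrowed from Špalek's (2008) dual polynomial for disjunction. Dual polynomials yield pairs of matching distributions (Bogdanov et al., 2016). The additional difficulty here is that one of the two must belong to the association model.

**Lemma A.1** Let $\nu$ be a distribution on the nonnegative integers with mean $\lambda$, whose support is finite and has at least two points. For every $\eta>0$ there is an integer $u$ such that, for every $k$, there is a distribution $\mu$ on $\mathbb F^t$, $t=4uk^2$, whose order-$k$ fit is strictly positive and which satisfies

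$$|\mu(\boldsymbol 0)-\nu(0)|\le\eta,\qquad|\hat\mu(\boldsymbol 0)-e^{-\lambda}|\le\eta .$$

Moreover, $\mu(\boldsymbol 0)=0$ if $\nu(0)=0$.

**Proof:** We construct the fit first and the data afterwards.

*Constants.* Fix distinct points $a_1,a_2$ in the support of $\nu$. Let $L_i$ be the affine function that is $1$ at $a_i$ and $0$ at the other point. Fix $\delta$ with $0<\delta<\min_i\nu(a_i)$. Choose an integer $V\ge2$ so large that the support of $\nu$ lies in $[0,V]$ and

$$\frac1{16}\int_1^V\frac{\lfloor s\rfloor\,ds}{s(s+1)}\ \ge\ 1+\log(2\lambda),\tag{2}$$

$$\sum_{w>V}\Big(e^{-w/16}+\frac{\lambda^w}{w!}\big(1+|L_1(w)|+|L_2(w)|\big)\Big)<\delta .\tag{3}$$

This is possible because the integral diverges as $V\to\infty$. Put

$$K=3072\,e^\lambda V^2,\qquad b=\log\big(\lambda(1+1/K)\big)\le\log(2\lambda).$$

From now on $u$ is large in terms of these constants. All limits are for $u\to\infty$ and are uniform in $k$.

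*Step 1: the nodes.* Write $k=2r+1$ or $k=2r+2$, and let $v_j=u(2j-1)^2$ for $1\le j\le r$. Let $Y$ consist of all $v_j$ and $v_j+1$, together with $t$ if $k$ is even. Then $|Y|=k-1$, and $v_j+1\le t/4$. Define

$$G(w)=\prod_{j=1}^r\Big(1-\frac w{v_j}\Big),\qquad
\Gamma(w)=\prod_{v\in Y}\Big(1-\frac wv\Big)=\frac{G(w)\,G(w-1)\,\chi(w)}{G(-1)},\tag{4}$$

where $\chi(w)=1$ for odd $k$ and $\chi(w)=1-w/t$ for even $k$.

The roots of $\Gamma$ below $t$ come in adjacent pairs, so $\Gamma\ge0$ on $\{0,\dots,t\}$. Since $\sum_{v\in Y}1/v\le3/u$, we have $\Gamma\to1$ uniformly on bounded sets, and $1\le G(-1)\le2$.

For real $w\ge0$ and $\xi=\sqrt{w/u}$, we claim that

$$\begin{aligned}
|G(w)|&\ge|\xi-(2j-1)|\ge\frac{|w-v_j|}{4ju}&&\text{if }2j-2\le\xi\le2j,\ 1\le j\le r,\\
|G(w)|&\ge1&&\text{if }\xi\ge2r .
\end{aligned}\tag{5}$$

Indeed, $G(w)$ consists of the first $r$ factors of $\cos(\pi\xi/2)=\prod_{j\ge1}\big(1-\xi^2/(2j-1)^2\big)$. For $\xi\le2r$, the omitted factors lie in $(0,1]$. Thus $|G(w)|\ge|\cos(\pi\xi/2)|$, which is at least the distance from $\xi$ to the nearest odd integer. This gives the first line, and the second line at $\xi=2r$. Beyond that point $|G|$ is nondecreasing.

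*Step 2: the fit.* Let $Z=\{0,1\}\cup Y$ and $\omega(w)=w(w-1)\Gamma(w)$. For a function $f$, let $If$ be its interpolating polynomial of degree at most $k$ on the $k+1$ points of $Z$, and let $Rf=f-If$. For $w\in\{0,\dots,t\}$, put

$$f(w)=\log\binom tw+\log\Big(1+\frac wK\Big),\qquad
W(w)=\binom tw\exp\big(-If(w)+b\,w\Gamma(w)\big).$$

Let $S=\sum_wW(w)$. The exponent has degree at most $k$, so the distribution

$$P(\boldsymbol z)=\frac{W(|\boldsymbol z|)}{S\binom t{|\boldsymbol z|}}$$

on $\mathbb F^t$ belongs to the order-$k$ association model.

To estimate $W$, we compute $Rf$. For $\zeta\notin[0,t]$,

$$R\Big[\frac1{\zeta-\cdot}\Big](w)=\frac{\omega(w)}{(\zeta-w)\,\omega(\zeta)},$$

because $(1-\omega(w)/\omega(\zeta))/(\zeta-w)$ is a polynomial of degree at most $k$ that agrees with $1/(\zeta-w)$ on $Z$. We also have

$$\log\Big(1+\frac wK\Big)=\int_K^\infty\Big(\frac1s-\frac1{s+w}\Big)ds,$$

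$$\log w!=-\gamma_{\rm E}\,w+\int_1^\infty\lfloor s\rfloor\Big(\frac w{s^2}-\frac1s+\frac1{s+w}\Big)ds .$$

The second identity is the Weierstrass series $\log w!=-\gamma_{\rm E}w+\sum_{i\ge1}\big(w/i-\log(1+w/i)\big)$, with Euler's constant $\gamma_{\rm E}$, after writing each term as an integral.

The value $Rf(w)$ is a finite linear combination of values of $f$, and it vanishes for affine $f$. Applying $R$ under the integrals for $\log w!$, $\log(t-w)!$ and $\log(1+w/K)$ gives $Rf(w)=-\omega(w)H(w)$, where

$$H(w)=\int_1^\infty\frac{\lfloor s\rfloor\,(1+\rho(s,w))}{(s+w)\,\omega(-s)}\,ds+\int_K^\infty\frac{ds}{(s+w)\,\omega(-s)},\tag{6}$$

$$\rho(s,w)=(-1)^{k+1}\,\frac{s+w}{s+t-w}\prod_{z\in Z}\frac{s+z}{s+t-z}.$$

Here $\omega(-s)=s(s+1)\Gamma(-s)\ge s(s+1)$. Consequently,

$$W(w)=\frac{\exp\big(-w\Gamma(w)\,[(w-1)H(w)-b]\big)}{1+w/K}.\tag{7}$$

In particular,

$$W(0)=1,\qquad W(v)=\frac1{1+v/K}\ge\frac K{2v}\quad(v\in Y).\tag{8}$$

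*Step 3: small weights.* Fix $w\le V$. Then $|\rho(s,w)|\le(s+1)/(s+t-1)$. To see this, note that for even $k$ the factors for $z=0$ and $z=t$ cancel, and that all remaining factors are at most one. So $|\rho|\le1$, and $\rho\to0$ for each $s$.

By dominated convergence, $\omega(w)H(w)$ tends to the expression obtained by setting $\Gamma=1$ and $\rho=0$. By the computation in step 2, that expression is the remainder of $\log w!-\log(1+w/K)$ under interpolation at $\{0,1\}$, namely

$$\log w!-\log(1+w/K)+w\log(1+1/K).$$

Substituting in (7) gives

$$W(w)\to\lambda^w/w!\qquad(0\le w\le V).\tag{9}$$

*Step 4: large weights.* For odd $k$ we have $\rho\ge0$. For even $k$ and $w\le t-1$,

$$|\rho(s,w)|=\frac{s+w}{s+t-1}\cdot\frac{s+1}{s+t-w}\prod_{v\in Y\setminus\{t\}}\frac{s+v}{s+t-v},$$

and every factor is at most one. If $s\le V$, then each factor of the last product is at most $1/2$. So is the second factor, provided that $w\le t-V-2$.

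Call $w$ *exceptional* if $k=2$ and $t-V-1\le w\le t-1$. For such $w$ we have $H(w)\ge0$ and $w\Gamma(w)\le V+1$. By (7), the exceptional values contribute $O(1/t)$ to $S$.

For every other $w$ with $V<w\le t$ and $w\notin Y$, we have $1+\rho\ge0$ for all $s\ge1$, and $1+\rho\ge1/2$ for $s\le V$. For $s\le V$ we also have $\Gamma(-s)\le2$ and $(w-1)/(s+w)\ge1/4$. Hence (2) and (6) give $(w-1)H(w)\ge1+b$. Therefore

$$W(w)\le\min(1,K/w)\,e^{-w\Gamma(w)}\tag{10}$$

for all non-exceptional $w>V$; for $w\in Y$ this follows directly from (8).

If $w>t/2$, then (4) and (5) give $w\Gamma(w)\ge(t-w)/4$. These values also contribute $O(1/t)$.

Now let $V<w\le t/2$, and choose $w'\in\{w-1,w\}$ to minimize $|G(w')|$. By (4), $\Gamma(w)\ge G(w')^2/4$. If $|G(w')|\ge1/2$, then $W(w)\le e^{-w/16}$. Otherwise, by (5), $\sqrt{w'/u}$ is within $1/2$ of $2j-1$ for some $j\le r$. Then

$$w\ge\frac{uj^2}4,\qquad w\Gamma(w)\ge\frac{(w'-v_j)^2}{256u}.$$

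Each $w'$ arises from at most two values of $w$. By (10), the values of this last kind contribute at most

$$\sum_{j\ge1}\frac{8K}{uj^2}\sum_{i\in\mathbb Z}e^{-i^2/(256u)}=O(u^{-1/2}).$$

Combining these estimates with (3) and (9), we obtain for large $u$

$$|S-e^\lambda|<\delta.\tag{11}$$

*Step 5: the data.* We replace the part of $W$ on $[0,V]$ by $e^\lambda\nu$, and then repair the moments. Put $\sigma(w)=W(w)-e^\lambda\nu(w)$ for $0\le w\le V$. By (9), $\sum_w|\sigma(w)|\le3e^\lambda$.

Let $\ell_z$ be the Lagrange basis polynomials for the $k+1$ nodes $z\in\{a_1,a_2\}\cup Y$. Define

$$c_z=\sum_{w\le V}\sigma(w)\ell_z(w),\qquad M=e^\lambda\nu+W\cdot\mathbf 1_{\{w>V\}}+\sum_zc_z\delta_z .$$

For every polynomial $q$ of degree at most $k$, we have $\sum_zc_zq(z)=\sum_{w\le V}\sigma(w)q(w)$. Thus

$$\sum_wM(w)q(w)=\sum_wW(w)q(w).\tag{12}$$

We check that $M\ge0$. First, $\ell_{a_i}(w)=L_i(w)\Gamma(w)/\Gamma(a_i)\to L_i(w)$ for $w\le V$. The distribution $\nu$ has the same mean as the Poisson distribution with parameter $\lambda$, so (9) gives

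$$c_{a_i}\to-\sum_{w>V}L_i(w)\frac{\lambda^w}{w!}.$$

By (3), $|c_{a_i}|<\delta$ for large $u$, and so $M(a_i)>0$.

Next let $v\in Y$. If $v\in\{v_j,v_j+1\}$, then (5) bounds $|G'(v_j)|$ and $|G(v_j\pm1)|$ from below by $1/(4ju)$. Hence $|\Gamma'(v)|\ge1/(64j^2u^2)$ by (4). If $v=t$, then $|\Gamma'(v)|\ge1/(2t)$. In both cases $|\Gamma'(v)|\ge1/(64v^2)$. For $0\le w\le V$, using $v\ge2V$ and $0\le\Gamma(w)\le1$, we get

$$|\ell_v(w)|=\left|\frac{(w-a_1)(w-a_2)\,\Gamma(w)}{(v-a_1)(v-a_2)(w-v)\,\Gamma'(v)}\right|\le\frac{512V^2}v .$$

Hence $|c_v|\le1536e^\lambda V^2/v=K/(2v)$, and $M(v)\ge0$ by (8).

So $M$ is nonnegative, and by (12) it has total mass $S$. Define

$$\mu(\boldsymbol z)=\frac{M(|\boldsymbol z|)}{S\binom t{|\boldsymbol z|}}.$$

The average of a multilinear monomial of degree $i$ over the instances of weight $w$ is $\binom wi/\binom ti$, a polynomial of degree $i$ in $w$. By (12), $\mu$ matches $P$, so $\hat\mu=P$.

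Finally, $\hat\mu(\boldsymbol 0)=1/S$ and $\mu(\boldsymbol 0)=M(0)/S$. Here $|M(0)-e^\lambda\nu(0)|<\delta$, and $M(0)=0$ if $\nu(0)=0$. By (11), the lemma follows when $\delta$ is chosen small enough. □

The next lemma transfers this construction to larger instance spaces.

**Lemma A.2**

(a) For distributions on disjoint sets of features, the fit of $\mu\otimes\mu'$ is $\hat\mu\otimes\hat\mu'$.

(b) Let $\boldsymbol x\in\mathbb F^n$, let $B_1,\dots,B_t$ be disjoint nonempty blocks, and let $\phi(\boldsymbol z)$ be $\boldsymbol x$ with the blocks $B_j$ flipped for which $z_j=1$. Suppose that $k\ge2$ or that all blocks are singletons. If $\mu$ is a distribution on $\mathbb F^t$ with strictly positive fit, then the fit of the image distribution $\phi(\mu)$ is $\phi(\hat\mu)$.

**Proof:** (a) The product $\hat\mu\otimes\hat\mu'$ belongs to $\mathcal M_k$, and expectations of monomials factor.

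(b) Composition with $\phi$ does not increase degrees, so $\phi(\mu)$ and $\phi(\hat\mu)$ match. It remains to show that $\phi(\hat\mu)\in\mathcal M_k$. Complementing features preserves the model, so we may assume $\boldsymbol x=\boldsymbol 0$. Choose $i_j\in B_j$ and put

$$q(\boldsymbol y)=\sum_{i\notin\bigcup_jB_j}y_i+\sum_j\sum_{i\in B_j}(y_i-y_{i_j})^2 .$$

This polynomial is nonnegative, has degree at most $k$, and vanishes exactly on the image of $\phi$. The distributions proportional to $\hat\mu(y_{i_1},\dots,y_{i_t})e^{-\beta q(\boldsymbol y)}$ belong to the model and tend to $\phi(\hat\mu)$ as $\beta\to\infty$. □

**Lemma A.3** For every $\gamma\in(0,1/e)$ there is a constant $C_1$ such that the following hold for all $k$ and $A$.

(a) If $A$ is not order-$k$ separable, there are rational distributions on $A$ and on $\bar A$ with the same fit.

(b) If $A$ is order-$k$ separable and $\tau(A)\ge C_1k^2$, there are an instance $\boldsymbol x$ and a distribution on the class not containing $\boldsymbol x$ whose fit gives $\boldsymbol x$ probability at least $\gamma$.

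**Proof:** (a) The convex hulls of $T(A)$ and $T(\bar A)$ intersect, since otherwise a hyperplane would separate them strictly. This gives matching distributions on the two classes. They can be chosen rational because the constraints are linear with integer coefficients.

(b) Apply lemma A.1 to a distribution $\nu$ with support $\{1,2\}$ and mean close to one. We obtain $u$, depending only on $\gamma$, and a distribution $\mu$ on $\mathbb F^t$, $t=4uk^2$, with $\mu(\boldsymbol 0)=0$ and $\hat\mu(\boldsymbol 0)\ge\gamma$. Put $C_1=4u$, and let $\boldsymbol x$ be isolated by $t$ blocks.

If $k=1$, the blocks can be taken to be singletons. Indeed, a linearly separable concept is unate (Jaeger, 2003, theorem 4.2), so after complementing some features the class of $\boldsymbol x$ is upward closed. Choose a minimal member $\boldsymbol y\le\boldsymbol x$ of this class. Each block contains a one of $\boldsymbol y$, since otherwise flipping it in $\boldsymbol x$ would leave an instance above $\boldsymbol y$. So $\boldsymbol y$ has at least $t$ ones, and by minimality their singletons isolate $\boldsymbol y$. We replace $\boldsymbol x$ by $\boldsymbol y$.

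Now $\phi(\mu)$ is supported on the class not containing $\boldsymbol x$. By lemma A.2(b), its fit gives $\boldsymbol x$ probability $\hat\mu(\boldsymbol 0)\ge\gamma$. □

**Proof of theorem 4.3:** Fix $\gamma\in(0,1/e)$. In either case of lemma A.3, after exchanging the labels if necessary, there are distributions $\mu_\oplus$ on $A$ and $\mu_\ominus$ on $\bar A$ such that

$$\hat\mu_\ominus(\boldsymbol x)\ \ge\ \gamma\,\hat\mu_\oplus(\boldsymbol x)\ >\ 0\qquad\text{whenever }\mu_\oplus(\boldsymbol x)>0 .\tag{13}$$

In case (b) we take $\mu_\oplus=\delta_{\boldsymbol x}$. If $\pi_\oplus<\gamma/(1+\gamma)$, then the whole support of $\mu_\oplus$ is strictly misclassified. By lemma 3.1, $\mathrm{err}_k(A)\ge\gamma/(1+\gamma)$. This is at least $\frac1{e+1}-\epsilon$ when $\gamma$ is close enough to $1/e$. □

**Proof of theorem 2.4:** Part (i) was proved in section 3.

(ii) Let $C\ge6C_1^2$. By theorem 4.2, a concept of depth at least $Ck^6$ either is not order-$k$ separable or has $\tau(A)\ge C_1k^2$. Theorem 4.3 applies.

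(iii) Let $0<\eta<\min(\epsilon,1)/5$. Apply lemma A.1, with accuracy $\eta/2$, to

$$\nu=(1-\eta/2)\,\delta_0+(\eta/2)\,\delta_a,$$

where the integer $a$ is so large that $e^{-a\eta/2}\le\eta/2$. We obtain a distribution $\mu'$ on $t'=4u'k^2$ features, with $u'$ depending only on $\eta$, such that

$$\mu'(\boldsymbol 0)\ge1-\eta,\qquad\hat\mu'(\boldsymbol 0)\le\eta .$$

For $C\ge4u'$ we can write $A=A'\times\mathbb F^{t'}$, where $A'$ has the same depth as $A$. For $C$ large enough, theorem 4.2 and lemma A.3 provide distributions $\mu_\oplus,\mu_\ominus$ for $A'$ that satisfy (13) with $\gamma=1/3$, again after a possible exchange of labels. Consider the weighting

$$D=(1-4\eta)\,\mu_\oplus\otimes\mu'+4\eta\,\mu_\ominus\otimes\delta_{\boldsymbol 0}.$$

Let $\mu_\oplus(\boldsymbol x)>0$. By lemma A.2(a), the fit of the positive class at $(\boldsymbol x,\boldsymbol 0)$ is at most $\eta\,\hat\mu_\oplus(\boldsymbol x)$. The fit of the negative class, even after multiplication by its prior, is at least $\frac43\eta\,\hat\mu_\oplus(\boldsymbol x)$. So both the Bayesian and the classical classifier strictly misclassify all these instances. Their total weight is at least $(1-4\eta)(1-\eta)>1-\epsilon$, and lemma 3.1 completes the proof. □

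**Proof of theorem 3.6:** Choose $\gamma$ close to $1/e$, and let $C=6C_1^2$. By theorem 4.2, one of the two cases of lemma A.3 applies.

In case (a) the two fits coincide, so the classical classifier labels every instance $\oplus$. Take a rational $\pi_\ominus$ close to one.

In case (b), say with $\boldsymbol x\in A$, choose another $\boldsymbol x'\in A$. Put $\mu_\oplus=\gamma'\delta_{\boldsymbol x}+(1-\gamma')\delta_{\boldsymbol x'}$, with $\gamma'$ slightly below $\gamma$. Matching the marginal of a feature on which $\boldsymbol x$ and $\boldsymbol x'$ differ gives $\hat\mu_\oplus(\boldsymbol x)\le\gamma'<\hat\mu_\ominus(\boldsymbol x)$. Take $\pi_\oplus$ close to one and apply lemma 3.1. □
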